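# Minimax Rates for Distributed Interval Optimization from Realized Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ agents seeks a Pareto optimal point of an average of convex interval-valued functions. The endpoints cannot be evaluated. A query returns one random point of the local interval, drawn from an unknown law that puts mass at least $\gamma t^\alpha$ within distance $t$ of each endpoint. We prove that, in every fixed dimension, the minimax error with $T$ samples per agent has the exact order $(T\min\{T,\ln 2n\})^{-1/\alpha}$. Thus the network multiplies the effective sample size by exactly $\ln n$, until that size reaches $T^2$. We also determine the gain from the network when the laws have bounded densities, when they are uniform, and when only the average number of samples is limited. The upper bounds are attained over time-varying networks, and the lower bounds hold for all adaptive algorithms.

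**Index Terms.** Distributed interval optimization, Pareto optimal solution, zeroth-order oracle, minimax rate, time-varying network.

## I. Introduction

In distributed optimization, agents minimize a sum of private functions by exchanging messages over a network [2]. Zeroth-order methods do this from function values alone. For a single convex function, the complexity of exact-value queries is now nearly determined [3]–[5]. With zero-mean noise, the error after $T$ queries is $T^{-1/2}$ up to factors polynomial in the dimension and in $\ln T$ [6]–[8]. A sharp result is known in dimension one [9].

Interval optimization describes an uncertain cost by its best and worst values and compares decisions through both [10]. It is intended for problems in which the distribution of the uncertainty is unavailable. Wang, Zeng, Zhao and Hong [1] introduced the network version. They proposed a random-difference algorithm and stated the rate $O(T^{-\epsilon})$ for $\epsilon<1/4$.

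As [1] points out, the endpoints are extrema over uncertain coefficients and may have no explicit formula. The oracle in [1] nevertheless returns an exact weighted sum of them. An agent that runs an experiment sees only the cost for the coefficients that happened to occur. Averaging such costs can lead to a strictly dominated decision (Section V). This leaves two questions: how fast can a Pareto optimal point be learned from realized costs, and how much does a large network help? Our contributions are as follows.

**(a)** We find the minimax error for all $n$ and $T$, with no logarithmic gap, assuming only a lower bound on the mass near the endpoints. Accuracy $\varepsilon$ requires $\Theta(\varepsilon^{-\alpha}/\ln 2n+\varepsilon^{-\alpha/2})$ samples per agent. In particular, the linear speedup familiar from zero-mean noise is impossible.

**(b)** We show how the gain depends on knowledge of the law and on the form of the budget. For $\alpha=1$, fixed dimension and $T\gtrsim\ln^2 2n$, the minimax errors are:

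| Knowledge of the law | At most $T$ samples per agent | $T$ samples per agent on average |
|---|---|---|
| Lower bound on endpoint mass | $1/(T\ln 2n)$ | $1/(T\sqrt n)$ |
| Density between $1/2$ and $2$ | $e^{-\Theta(\sqrt{\ln 2n})}/T$ | $1/(T\sqrt n)$ |
| Uniform on the interval | $1/(T\sqrt n)$ | $1/(T\sqrt n)$ |

**(c)** We reduce convex minimization to the estimation of single values, losing a polynomial in the dimension but no factor of $\ln T$. Such a factor would hide the gain in (a).

The closest earlier work concerns estimation. Endpoints and functionals of support boundaries are studied in [11], [12]. Mass conditions like ours appear in scenario optimization [13] and max-armed bandits [14]. Polynomial estimators and moment matching yield logarithmic gains for support size [15], unseen species [16] and populations of coins [17], [18], and we take that strategy from these papers. Our search step is a form of the pyramid construction of Nemirovsky and Yudin [3], also used in [6]. The average-budget estimator uses the randomized truncation of Rhee and Glynn [19]. To our knowledge, the minimax rates above are new.

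Section II collects preliminaries. Section III gives the problem and the algorithm, and Section IV proves the main results. Section V contains an example, and Section VI concludes. Lemmas 3–5 are proved in the appendices.

## II. Mathematical Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|Z\|_2=(\mathbb EZ^2)^{1/2}$. Positive constants $c,C$ depend at most on $\alpha$ and $\gamma$. Constants $C_p$ may also depend, polynomially, on the dimension $p$. All may change from line to line.

### A. Convex geometry

Let $f$ be convex and continuous on a convex body $X\subset\mathbb R^p$, with minimum $f^*$. Put $S(t)=\{x\in X:f(x)\le f^*+t\}$. Contracting $S(t)$ towards a minimizer gives

$$\operatorname{vol}S(t')\ge (t'/t)^p\operatorname{vol}S(t),\qquad 0<t'\le t.\tag{1}$$

**Lemma 1** (shallow cut [20, Sec. 3.3]). *Let $p\ge2$ and $|u|=1$. The set $\{y:|y|\le1,\ \langle u,y\rangle\le 1/(2p)\}$ lies in an ellipsoid whose volume is at most $e^{-1/(12p)}$ times that of the unit ball.*

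This ellipsoid has center $-u/(2p+2)$. Its semi-axis along $u$ is $(2p+1)/(2p+2)$, and its other semi-axes are $\sqrt{(p^2-1/4)/(p^2-1)}$.

### B. Probability theory

**Lemma 2.** *Let $Z$ be the median of an odd number $r\ge3$ of independent variables with $\|Z_i\|_2\le\delta/4$. Then $\mathbb P(|Z|>\delta)\le2^{-r}$ and $\mathbb E(|Z|-\delta)_+\le\delta2^{-r}$.*

*Proof.* Let $t\ge1$. If $|Z|>t\delta$, at least half of the $|Z_i|$ exceed $t\delta$. By Chebyshev's inequality and a union bound, this has probability at most $2^r(16t^2)^{-r/2}=(2t)^{-r}$. Integrating over $t\ge1$ gives the second claim. ∎

### C. Interval optimization

Let $G(x)=[L(x),R(x)]$, with $L$ and $R$ convex and continuous on $X$. Write $G(y)\leqq G(x)$ if $L(y)\le L(x)$ and $R(y)\le R(x)$. A point $x$ is *Pareto optimal* if $G(y)\leqq G(x)$ implies $G(y)=G(x)$. We measure error by the gap

$$\Gamma(x)=\max\Big\{\tfrac12\big(L(x)-L(y)+R(x)-R(y)\big):\ y\in X,\ G(y)\leqq G(x)\Big\},$$

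which vanishes exactly at Pareto optimal points [21]. For $\lambda\in(0,1)$, the scalarization $f=\lambda L+(1-\lambda)R$ satisfies

$$2\min\{\lambda,1-\lambda\}\,\Gamma(x)\le f(x)-f^*.\tag{2}$$

## III. Formulation and Algorithm

The agents seek a Pareto optimal point of

$$G(x)=\frac1n\sum_{i=1}^nG_i(x),\qquad G_i(x)=[L_i(x),R_i(x)],\qquad x\in X.$$

**Assumption 1.** The set $X\subset\mathbb R^p$ is a known convex body. The unknown functions $L_i\le R_i$ are convex and continuous on $X$, with values in $[-1,1]$.

**Assumption 2.** The agents are labeled and communicate over time-varying directed graphs. For a known $\kappa$, the union of any $\kappa$ consecutive graphs is strongly connected.

By relaying messages for $(n-1)\kappa$ steps, all agents can therefore compute an exact network average. Under the stronger connectivity assumption of [1], $\kappa$ steps suffice.

**Assumption 3.** When agent $i$ queries $x\in X$, it receives a fresh independent sample $Y$ from a law $P_{i,x}$ on $G_i(x)$, measurable in $x$. All these laws belong to one of the following classes.

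- $\mathcal T_\alpha$, with parameters $\alpha\ge1$ and $0<\gamma\le1/(2\alpha)$: for $0\le t\le1$,
$$\mathbb P(Y\le L_i(x)+t)\ge\gamma t^\alpha,\qquad \mathbb P(Y\ge R_i(x)-t)\ge\gamma t^\alpha.$$
- $\mathcal D$: the law has a density between $1/2$ and $2$ on $G_i(x)$.
- $\mathcal U$: the law is uniform on $G_i(x)$.

Within a class, the laws may vary arbitrarily with $i$ and $x$. Both $\mathcal D$ and $\mathcal U$ are contained in $\mathcal T_1$. The class $\mathcal T_\alpha$ arises when the cost is 1-Lipschitz, for the maximum norm, in $\alpha$ uncertain coefficients whose density on $[0,1]^\alpha$ is at least $\gamma$.

For a class $\mathcal C$, define

$$\mathcal E_{\mathcal C}(n,T)=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\,\Gamma(\hat x).$$

The infimum covers all randomized adaptive algorithms, including centralized ones, that take at most $T$ samples from each agent. Define $\mathcal E^{\rm av}_{\mathcal C}(n,T)$ in the same way, requiring only that the expected total number of samples be at most $nT$.

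The algorithm minimizes $f=\lambda L+(1-\lambda)R$ for a common weight $\lambda\in[0,1]$. It combines an estimator with a geometric search.

**The estimator for $\mathcal T_\alpha$.** The sample maximum has a bias that averaging over agents cannot remove. We reduce this bias at the price of a large variance, which averaging does remove. Given $N$ samples $Y_{(1)}\ge\dots\ge Y_{(N)}$, set

$$l=1+\Big\lfloor\min\Big\{\frac N4,\frac{\ln n}{10}\Big\}\Big\rfloor,\qquad m=2l-2,\qquad P(u)=\prod_{j=1}^{l-1}\Big(1-\frac{u}{\sin^2(\pi j/l)}\Big)^2.$$

Define $b_0=1,b_1,\dots,b_m$ by the polynomial identity

$$\varphi(q):=(1-q)^{N-m}P\Big(\frac{Nq}{8l}\Big)=\sum_{k=0}^mb_k\binom Nkq^k(1-q)^{N-k}.$$

The estimate of the upper endpoint is

$$\hat R=Y_{(1)}-\sum_{k=1}^mb_k\big(Y_{(k)}-Y_{(k+1)}\big).\tag{3}$$

The estimate $\hat L$ is obtained by reflection. Estimators for the other cases are given in Appendix B.

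An estimator, defined for $N\ge N_0$, has *error function* $e$ if for every instance and every $x$,

$$\Big\|\frac1n\sum_i\big(\lambda\hat L_i+(1-\lambda)\hat R_i\big)-f(x)\Big\|_2\le e(N),\tag{4}$$

and $e(N')\le(N/N')^2e(N)$ whenever $N_0\le N'\le N$.

**The search.** Assume $p\ge2$; for $p=1$, replace $X$ by $X\times[0,1]$. Put

$$\rho=\frac1{4p},\qquad \sigma=\frac{\rho}{\sqrt p},\qquad s=\frac\sigma2,\qquad M=\lceil64p^3\ln4p\rceil,$$

$$A=(1+4/\sigma)(3M+2),\qquad H=\lceil12p^2\ln(2A/\sigma)\rceil,\qquad Q=2p(M+1)(H+1).$$

Fix $x_0\in X$. The search maintains an ellipsoid $E$, initially the smallest one containing $X$. Phase $j\ge1$ has tolerance $\delta_j=2^{-j}$ and consists of at most $H+1$ trials. Each trial uses coordinates in which $E$ is the unit ball. To *cut along $u$* means to replace $E$ by the ellipsoid of Lemma 1 and end the trial.

1. If $X$ does not contain $\{|y|\le\rho\}$, cut along a unit vector $u$ such that $\langle u,y\rangle\le\rho$ on $X$.
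2. Otherwise request $f$ at the $2p$ points $\pm\rho e_k$, and let $z$ be the point with the largest answer.
3. Repeat the following at most $M$ times. Put $u=z/|z|$, take an orthonormal basis $w_1,\dots,w_{p-1}$ of $u^\perp$, and request $f$ at
$$z_k^\pm=z-s|z|\big(su\pm\sqrt{1-s^2}\,w_k\big).$$
If some answer is at least the answer at $z$ minus $3\delta_j$, move $z$ to that point and keep its answer. If none is, cut along $u$.
4. If $M$ moves have been made, end the phase and let $x_j$ be the center of $E$.

If no trial ends the phase, set $x_j=x_0$. Since $|z_k^\pm|=\sqrt{1-s^2}\,|z|$, all requested points lie in $X$. A phase makes at most $Q$ requests.

> **Algorithm 1.** Distributed interval optimization from realized costs.
>
> **Input:** an estimator with error function $e$, and an integer $N\ge N_0$.
>
> 1. Set $J=\lfloor\log_2(1/(4e(N)))\rfloor$. If $J<1$, return $x_0$.
> 2. For $0\le j\le J$, set $\delta_j=2^{-j}$ and
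> $$N_j=\max\{N_0,\lceil2^{-(J-j)/2}N\rceil\},\qquad r_j=2(J-j+\lceil\log_2Q\rceil)+1.$$
> A *level-$j$ evaluation* is the median of $r_j$ independent network averages as in (4), each with sample size $N_j$.
> 3. Run phases $j=1,\dots,J$ of the search, answering the requests of phase $j$ by level-$j$ evaluations.
> 4. For $0\le j\le J$, make a fresh level-$j$ evaluation $\hat f_j$ at $x_j$. Return the point $\hat x=x_j$ that minimizes $\hat f_j+\delta_j$.

Choices in the search are made by a fixed rule. All agents see the same averages, so they query the same points and return the same $\hat x$. At most $(Q+1)(J+1)$ network-wide exchanges are needed.

## IV. Main Results

### A. Convergence

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 uses at most $C_p(N+N_0J^2)$ samples per agent, and*

$$\mathbb Ef(\hat x)-f^*\le C_p\,e(N).$$

*Suppose also that $\lambda\in(0,1)$ and $\sum_ke(2^kN_0)<\infty$. Then, almost surely, every limit point of the outputs for $N=2^kN_0$, $k\ge1$, is Pareto optimal.*

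We need two lemmas. The first shows that a fixed number of requests suffices in each phase, however small the tolerance. The second supplies the error functions.

**Lemma 3.** *If, for every $k\le j$, all answers in phase $k$ have error at most $\delta_k$, then $f(x_j)-f^*\le A\delta_j$.*

**Lemma 4.** *There are estimators with the following error functions, where $C\ge1$.*

*(a) For $\mathcal T_\alpha$: $e(N)=C(N\min\{N,\ln2n\})^{-1/\alpha}$, with $N_0=1$.*

*(b) For $\mathcal D$: $e(N)=CN^{-1}e^{-c\sqrt{\ln2n}}$, with $N_0\le1+\sqrt{\ln n}$.*

*(c) For $\mathcal U$: $e(N)=C/(N\sqrt n)$, with $N_0=2$.*

*(d) For $\mathcal T_1$: $e(N)=C/(N\sqrt n)$, with $N_0=1$, if each agent may draw a random number of samples with mean $4N$.*

*Proof of Theorem 1.* If $J<1$, then $e(N)>1/8$ and the bound is trivial. Otherwise

$$4e(N)\le\delta_J<8e(N),\qquad e(N_j)\le2^{J-j}e(N)\le\delta_j/4.$$

By Lemma 2, phase $j$ contains an answer with error above $\delta_j$ with probability at most $Q2^{-r_j}\le4^{-(J-j)-1}$.

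Let $\tau$ be the number of phases completed before the first such answer, with $\tau=J$ if there is none. Lemma 3 gives $f(x_\tau)-f^*\le A\delta_\tau$. This also holds for $\tau=0$, because $A\ge2$. Moreover,

$$\mathbb E\delta_\tau\le\delta_J+\sum_{j=1}^J\delta_{j-1}4^{-(J-j)-1}\le2\delta_J.$$

Put $W=\sum_{j=0}^J(|\hat f_j-f(x_j)|-\delta_j)_+$. Lemma 2 gives $\mathbb EW\le\sum_j\delta_j2^{-r_j}\le\delta_J/2$. The final selection rule yields

$$f(\hat x)\le\min_j(\hat f_j+\delta_j)+W\le f(x_\tau)+2\delta_\tau+2W.$$

Hence $\mathbb Ef(\hat x)-f^*\le(2A+5)\delta_J\le C_pe(N)$.

Since $N_j\le N_0+2^{-(J-j)/2}N$, the number of samples per agent is at most

$$(Q+1)\sum_{j=0}^Jr_jN_j\le CQ\ln Q\,(N+N_0J^2).$$

For the last claim, the nonnegative errors of the successive runs have summable expectations, so they tend to zero almost surely. Every limit point then minimizes $f$ and is Pareto optimal by (2). ∎

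**Remark 1.** The proof uses only convexity of $f$ and the error function. Taking $e(N)=N^{-1/2}$ gives the rate $C_p/\sqrt T$, with no factor of $\ln T$, for ordinary zeroth-order convex optimization with zero-mean noise of variance at most one.

### B. Convergence rate

The following is the main result.

**Theorem 2.** *For every convex body $X\subset\mathbb R^p$ and all integers $n,T\ge1$,*

$$\frac{c}{(T\min\{T,\ln2n\})^{1/\alpha}}\ \le\ \mathcal E_{\mathcal T_\alpha}(n,T)\ \le\ \frac{C_p}{(T\min\{T,\ln2n\})^{1/\alpha}}.$$

**Theorem 3.** *Let $T\ge C_p\ln^22n$.*

*(a) For bounded densities,*
$$cT^{-1}e^{-C\sqrt{\ln2n}}\le\mathcal E_{\mathcal D}(n,T)\le C_pT^{-1}e^{-c\sqrt{\ln2n}}.$$

*(b) Each of $\mathcal E_{\mathcal U}$, $\mathcal E^{\rm av}_{\mathcal U}$, $\mathcal E^{\rm av}_{\mathcal D}$ and $\mathcal E^{\rm av}_{\mathcal T_1}$ lies between $c/(T\sqrt n)$ and $C_p/(T\sqrt n)$.*

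The lower bounds in Theorems 2 and 3(a) use intervals with short, rarely sampled extensions. Fix an affine map $\xi$ from $X$ onto $[0,1]$. For $0<\eta\le1/2$ and $0\le q\le1/2$, let $P^{q,\eta}_x$ be the following law. With probability $1-q$, draw uniformly from $[-\frac12,\frac12]$. With probability $q$, draw uniformly from

$$\big[-\tfrac12-\eta(1-\xi(x)),\,-\tfrac12\big]\ \cup\ \big[\tfrac12,\,\tfrac12+\eta\xi(x)\big],$$

a set of total length $\eta$.

**Lemma 5.** *Let $k\ge0$, let $0<q_0<\dots<q_k\le1/2$, and put*

$$\Lambda=\sum_{j=0}^k\ \prod_{i\ne j}\frac{q_i}{|q_i-q_j|}.$$

*Suppose that $P_x^{q,\eta}$ satisfies the defining condition of $\mathcal C$ for all $x$ and all $q\in\{0,q_0,\dots,q_k\}$. If*

$$n\ge8(\Lambda-1)\qquad\text{and}\qquad4n\binom T{k+1}(2q_k)^{k+1}\le1,\tag{5}$$

*then $\mathcal E_{\mathcal C}(n,T)\ge\eta/(16\Lambda)$.*

*Proof of Theorem 2.* **Upper bound.** Take $\lambda=1/2$ and the estimator of Lemma 4(a). Since $e(N)\ge N^{-2}$, we have $J\le2\log_2N$. Algorithm 1 therefore uses at most $BN$ samples per agent, where $B$ is polynomial in $p$. If $T\ge B$, choose $N=\lfloor T/B\rfloor$ and apply Theorem 1 and (2). If $T<B$, the claim follows from $\Gamma\le2$ by enlarging $C_p$.

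**Lower bound.** We first check that $P_x^{q,\eta}$ satisfies the condition of $\mathcal T_\alpha$ when $q=0$ or $q\ge\eta^\alpha$. The case $q=0$ is immediate. Otherwise the density is at least $\eta^{\alpha-1}$ on the extensions and at least $1/2$ between them. Let $t\le1$, and let $t'$ be the smaller of $t$ and the length of the extension at a given endpoint. The mass within $t$ of that endpoint is at least

$$\eta^{\alpha-1}t'+\frac{t-t'}2\ \ge\ t'^\alpha+\frac{t^\alpha-t'^\alpha}{2\alpha}\ \ge\ \gamma t^\alpha.$$

For $n\ge120$, choose

$$k=\min\{T,\lceil\ln4n\rceil\},\qquad q_j=\frac{1+j^2}{32Tk},\qquad\eta=\tfrac12q_0^{1/\alpha}.$$

The product $\prod_{i\ne j}|i^2-j^2|$ equals $(k!)^2$ for $j=0$ and $(k-j)!(k+j)!/2$ for $j\ge1$. It is thus always at least $(k!)^2/2$. Consequently

$$\Lambda\le2\prod_{i\ge1}(1+i^{-2})\sum_{j\ge0}\frac1{1+j^2}=\frac{\sinh\pi}{\pi}(1+\pi\coth\pi)<16.$$

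This gives the first condition in (5). The second is trivial if $k=T$. Otherwise $q_k\le k/(16T)$ gives

$$\binom T{k+1}(2q_k)^{k+1}\le\Big(\frac{2eTq_k}{k+1}\Big)^{k+1}\le(e/8)^{k+1}\le e^{-k}\le\frac1{4n}.$$

Lemma 5 now yields the lower bound $c(Tk)^{-1/\alpha}$.

For $n<120$, take $k=0$, $q_0=1/(8nT)$ and $\eta=q_0^{1/\alpha}/2$. Then $\Lambda=1$, condition (5) holds, and Lemma 5 gives $cT^{-1/\alpha}$. ∎

*Proof of Theorem 3.* **Upper bounds.** For the estimators of Lemma 4(b)–(d), we have $N_0J^2\le CN$ whenever $J\ge1$ and $N\ge\max\{N_0,\ln^22n\}$. The upper bounds follow from Theorem 1 as before. In case (d), the sample count holds in expectation, with an extra factor of four.

**Lower bound in (a).** Choose

$$k=\lceil\sqrt{\ln4n}\rceil,\qquad\eta=\frac{e^{-k}}{4T},\qquad q_j=\eta(1+j/k).$$

All the resulting densities lie in $[1/2,2]$. We have

$$\Lambda\le\sum_{j=0}^k\frac{(2k)^k}{j!(k-j)!}\le(4e)^k,\qquad\binom T{k+1}(2q_k)^{k+1}\le e^{-k(k+1)}\le\frac1{4n}.$$

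Thus (5) holds once $n$ exceeds an absolute constant, and Lemma 5 gives the bound. For smaller $n$, use $k=0$ and $q_0=\eta=1/(8nT)$.

**Lower bound in (b).** Let $\theta_1,\dots,\theta_n$ be independent uniform signs, and put $\eta=1/(24T)$. Let agent $i$ sample uniformly from

$$G_i(x)=[-\tfrac12,\tfrac12]+\eta\theta_i\xi(x).$$

These instances belong to all three classes. Consider any algorithm whose expected total budget is at most $nT$.

Whatever the query and the sign, a sample falls in $I=[-\frac12+\eta,\frac12-\eta]$ with probability $1-2\eta$, and is then uniform on $I$. Disclose $\theta_i$ to the algorithm the first time a sample of agent $i$ falls outside $I$. Given all observations and disclosures, the undisclosed signs remain independent and uniform.

The running sum of disclosed signs is therefore a bounded martingale. Its final value $V'$ satisfies

$$\mathbb EV'^2=\mathbb E[\text{number of disclosures}]\le2\eta nT=n/12.$$

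Put $V=\sum_i\theta_i$. Both endpoints of $G$ have slope $\eta V/n$ in $\xi$, so

$$\Gamma(\hat x)=\frac\eta n\Big(\frac{|V|}2+V\big(\xi(\hat x)-\tfrac12\big)\Big).$$

In expectation, the second occurrence of $V$ can be replaced by $V'$. Also $\mathbb E|V|\ge\sqrt{n/3}$, by Hölder's inequality and $\mathbb EV^4\le3n^2$. Hence

$$\mathbb E\Gamma(\hat x)\ge\frac\eta{2n}\Big(\sqrt{n/3}-\sqrt{n/12}\Big)\ge\frac1{170\,T\sqrt n}.\qquad∎$$

**Remark 2.** In every lower-bound instance, $R-L$ is constant. Theorems 2 and 3 therefore also give the minimax value of $\mathbb Ef(\hat x)-f^*$ for each fixed $\lambda\in[0,1]$. The case $\lambda=0$ is distributed worst-case optimization from sampled costs.

## V. Example

Consider the five-agent problem of [1], restricted to $X=[-1,3]$:

$$G_i(x)=[0.5,2]\,(x-a_i)^2,\qquad(a_1,\dots,a_5)=(3,2,1,0,-1).$$

Both endpoints of $G$ are uniquely minimized at $x=1$.

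Suppose that each agent draws its coefficient by choosing a half of $[0.5,2]$ and then a uniform point in that half. Let the probabilities of the upper half be $3/4,3/4,1/2,1/4,1/4$. The mean coefficients are then $(23,23,20,17,17)/16$. A method that minimizes the mean realized cost converges to $x=1.18$, which is strictly worse than $x=1$ in both endpoints.

After division of the costs by $32$, this instance belongs to $\mathcal T_1$ with $\gamma=1/2$. Algorithm 1 has expected gap $O(1/T)$ on it, without knowing the five laws.

## VI. Conclusion

We determined the minimax error of distributed interval optimization from realized costs, as a function of the number of agents and the number of samples. When only endpoint mass is guaranteed, the network gives exactly a logarithmic speedup, up to a ceiling of $T^2$ effective samples. For $\alpha=1$, a known uniform law or an average budget reduces the error by a factor of $\sqrt n$. We have not determined the optimal polynomial dependence on the dimension, or the constant in the exponent of Theorem 3(a).

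## Appendix A: Proof of Lemma 3

Fix a phase with tolerance $\delta$ in which all answers are accurate. We show that $E\supseteq S(\delta)$ is preserved, that step 4 gives an accurate point, and that step 4 is reached.

**Cuts preserve $S(\delta)$.** This is clear in step 1. If step 3 cuts, then $f(z_k^\pm)<f(z)-\delta$ for all $k$. In particular, $f(z)>f^*+\delta$.

The vectors $z-z_k^\pm$ generate the cone

$$\Big\{au+\sum_k\beta_kw_k:\ a\ge\frac{s}{\sqrt{1-s^2}}\sum_k|\beta_k|\Big\}.$$

Let $y\in E\cap X$ satisfy $\langle u,y\rangle>2\rho$. The vector $y-z$ has $a>\rho$ and $\sum_k|\beta_k|\le\sqrt p$. Since $s\sqrt p/\sqrt{1-s^2}\le\rho$, it belongs to the cone. Thus $z$ is a convex combination of $y$ and the points $z_k^\pm$, which forces $f(y)>f(z)$. No point of $S(\delta)$ is discarded.

**Step 4 gives an accurate point.** Let $K$ be the convex hull of the points $\pm\rho e_k$. It contains the ball of radius $\sigma$. Put $v=\max_Kf$, which is attained at a vertex. After $M$ moves,

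$$|z|=\rho(1-s^2)^{M/2}\le\sigma/2,\qquad f(z)\ge v-(3M+2)\delta.$$

Let $x^*\in E$ be a minimizer and put $t=\sigma/4$. The point $z+t(z-x^*)$ has norm at most $\sigma$, so it lies in $K$. Convexity gives $(1+t)f(z)\le v+tf^*$, and hence $v\le f^*+A\delta$.

The center of $E$ therefore has error at most $A\delta$. Since $K\subseteq S(A\delta)$, inequality (1) also gives

$$\operatorname{vol}E\le\sigma^{-p}\operatorname{vol}S(A\delta)\le(2A/\sigma)^p\operatorname{vol}S(\delta/2).\tag{6}$$

**Step 4 is reached.** At the start of phase $j$,

$$\operatorname{vol}E\le(2A/\sigma)^p\operatorname{vol}S(\delta_j).$$

For $j>1$, this is (6). For $j=1$, John's theorem [20], the equality $S(2)=X$ and (1) give $\operatorname{vol}E\le(4p)^p\operatorname{vol}S(1/2)$, which suffices.

Each cut multiplies the volume by at most $e^{-1/(12p)}$ and preserves $S(\delta_j)$. There are thus at most $H$ cuts, and one of the $H+1$ trials reaches step 4. ∎

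## Appendix B: Proof of Lemma 4

By reflection, it suffices to treat an upper endpoint $R$. The agents sample independently. Thus, if each endpoint estimate has bias at most $b$ in absolute value and $L^2$ error at most $v$, the left side of (4) is at most $b+v/\sqrt n$. The scaling condition after (4) is immediate for each stated function $e$.

Put $q(y)=\mathbb P(Y>y)$, and let $Y_N^{\max}$ be the maximum of $N$ samples. In $\mathcal T_\alpha$ we have

$$q(R-t)\ge\gamma(t/2)^\alpha\quad(0<t\le2),\qquad\|R-Y_N^{\max}\|_2\le CN^{-1/\alpha}.\tag{7}$$

The second bound follows by integrating $\mathbb P(R-Y_N^{\max}\ge t)\le e^{-N\gamma(t/2)^\alpha}$.

**(a)** We use the classical identities

$$P(\sin^2\theta)=\Big(\frac{\sin l\theta}{l\sin\theta}\Big)^4,\qquad\prod_{j=1}^{l-1}\sin\frac{\pi j}l=\frac l{2^{l-1}}.$$

The first gives $0\le P(u)\le\min\{1,(l^2u)^{-2}\}$ on $[0,1]$. The second gives $P(u)\le(4u)^{2l}(l^2u)^{-2}$ for $u\ge1$.

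With $u=Nq/(8l)$, the inequality $m\le N/2$ gives $(1-q)^{N-m}\le e^{-4lu}$. Since $4ue^{-2u}\le1$, we obtain

$$0\le\varphi(q)\le\min\Big\{1,\Big(\frac8{lNq}\Big)^2\Big\},\qquad0\le q\le1.\tag{8}$$

Let $K(y)$ count the samples above $y$, and put $b_k=0$ for $k>m$. Formula (3) is equivalent to

$$R-\hat R=\int_{-1}^Rb_{K(y)}\,dy.\tag{9}$$

Since $K(y)$ is binomial, $\mathbb Eb_{K(y)}=\varphi(q(y))$. By (7) and (8),

$$|\mathbb E\hat R-R|\le\int_0^\infty\min\{1,C(lNt^\alpha)^{-2}\}\,dt\le C(lN)^{-1/\alpha}.$$

To bound the variance, write $P(u)=\sum_ja_ju^j$. The product formula gives $\sum_j|a_j|\le64^{l-1}$. Multiplying the $j$th term of $\varphi$ by $(q+(1-q))^{m-j}$ and expanding shows that

$$b_k=\sum_{j\le k}a_j\Big(\frac N{8l}\Big)^j\binom{m-j}{k-j}\Big/\binom Nk.$$

The ratio of binomial coefficients is at most

$$\binom{N-j}{k-j}\Big/\binom Nk\le(k/N)^j\le(2l/N)^j.$$

Hence $|b_k|\le64^{l-1}\le n^{0.42}$, and (9) gives $|R-\hat R|\le n^{0.42}(R-Y_{(m+1)})$.

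Form $m+1$ disjoint groups of $\lfloor N/(m+1)\rfloor$ samples. The statistic $Y_{(m+1)}$ is at least the smallest group maximum. By (7),

$$\|R-Y_{(m+1)}\|_2\le C\sqrt l\,(l/N)^{1/\alpha}.$$

The total error is therefore at most

$$C(lN)^{-1/\alpha}\big(1+l^{5/2}n^{-0.08}\big)\le C(lN)^{-1/\alpha}.$$

Finally, $l\ge c\min\{N,\ln2n\}$.

**(b)** Put $k=\lfloor\sqrt{(\ln n)/2}\rfloor$, $N_0=k+1$, $N'=\lfloor N/(k+1)\rfloor$ and $h=e^{-k}/N'$. Form disjoint groups $0,\dots,k$ of $N'$ samples. Let $Y^0$ be the maximum of group $0$, and let $K_j(y)$ count the samples of group $j$ in $(y,y+h]$. Define

$$Z(y)=\mathbf 1\{Y^0\le y\}\prod_{j=1}^k\Big(1-\frac{K_j(y)}{2hN'}\Big),\qquad\hat R=1-\int_{-1}^1Z(y)\,dy.$$

Since $Z(y)=1$ for $y\ge R$ and $Z(y)=0$ for $y<L$, we have $R-\hat R=\int_L^RZ(y)\,dy$.

Each factor of the product has mean in $[0,1]$, and mean at most $3/4$ when $L\le y\le R-h$. For $k\ge1$, its second moment is at most $1+e^k/2\le e^k$. Also $\mathbb P(Y^0\le R-t)\le e^{-N't/2}$. Independence and Minkowski's inequality give

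$$|\mathbb E\hat R-R|\le h+\frac{2(3/4)^k}{N'},\qquad\|\hat R-R\|_2\le\frac{4e^{k^2/2}}{N'}\le\frac{4n^{1/4}}{N'}.$$

The total error is at most $C(k+1)\big((3/4)^k+n^{-1/4}\big)/N$, which has the stated form.

**(c)** Under a uniform law, $\hat R=Y_{(1)}+(Y_{(1)}-Y_{(N)})/(N-1)$ is unbiased. Its $L^2$ error is at most $C/N$ by (7).

**(d)** Draw an integer $D\ge1$ with $\mathbb P(D=d)=2\cdot3^{-d}$, and then draw $2^DN$ samples. Their expected number is $4N$. Taking maxima over initial segments of the sample, set

$$\hat R=Y_N^{\max}+\frac{3^D}2\big(Y^{\max}_{2^DN}-Y^{\max}_{2^{D-1}N}\big).$$

The expectation telescopes to $R$. By (7), the second moment of the correction is at most $CN^{-2}\sum_d(3/4)^d$. Thus $\|\hat R-R\|_2\le C/N$. ∎

## Appendix C: Proof of Lemma 5

**Two priors.** Put $\omega_j=\prod_{i\ne j}q_i/(q_i-q_j)$. Lagrange interpolation gives $g(0)=\sum_j\omega_jg(q_j)$ for every polynomial $g$ of degree at most $k$.

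Consider the signed measure with mass $1$ at $0$ and mass $-\omega_j$ at $q_j$. Its positive and negative parts each have mass $(1+\Lambda)/2$. Normalize them to probability measures $\pi_0$ and $\pi_1$. These have the same moments up to order $k$, and

$$\pi_0(\{0\})=\Delta:=\frac2{1+\Lambda},\qquad\pi_1(\{0\})=0.$$

Under hypothesis $h\in\{0,1\}$, draw $q^{(1)},\dots,q^{(n)}$ independently from $\pi_h$. Agent $i$ samples from $P_x^{q^{(i)},\eta}$ shifted by the known amount $-\eta(1-\Delta/2)\xi(x)$. The endpoints are affine and lie in $[-1,1]$, so these are valid instances.

Let $Z$ be the fraction of agents with $q^{(i)}=0$. Both endpoints of $G$ have slope $\eta(\Delta/2-Z)$ in $\xi$.

**Indistinguishability.** For each agent, draw in advance $T$ Bernoulli bits with parameter $q^{(i)}$. These specify which of its samples come from the extensions. Given the bits, the algorithm can be simulated without knowing the parameters.

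For an event $B\subseteq\{0,1\}^T$, let $g_B(q)$ be its probability under independent Bernoulli bits with parameter $q$. Differentiating the product measure gives

$$|g_B^{(k+1)}(q)|\le2^{k+1}(k+1)!\binom T{k+1}.$$

On $[0,q_k]$, the function $g_B$ therefore differs from its Taylor polynomial of degree $k$ at zero by at most $\binom T{k+1}(2q_k)^{k+1}$.

The priors agree on that polynomial. Hence the two laws of one agent's bits have total variation distance at most $2\binom T{k+1}(2q_k)^{k+1}$. By independence and (5), the two laws of the whole experiment have distance at most $1/2$.

**The error.** Write $\hat\xi=\xi(\hat x)\in[0,1]$. The preceding bound gives $|\mathbb E_0\hat\xi-\mathbb E_1\hat\xi|\le1/2$.

Under hypothesis $1$, we have $Z=0$ and $\Gamma(\hat x)=\eta\Delta\hat\xi/2$. Under hypothesis $0$,

$$\Gamma(\hat x)\ge\eta(Z-\Delta/2)(1-\hat\xi)\ge\frac{\eta\Delta}2(1-\hat\xi)-\eta(\Delta-Z)_+.$$

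The first condition in (5) gives

$$\mathbb E_0(\Delta-Z)_+=\tfrac12\mathbb E_0|Z-\Delta|\le\tfrac12\sqrt{\Delta(1-\Delta)/n}\le\Delta/8.$$

Therefore

$$\mathbb E_0\Gamma(\hat x)+\mathbb E_1\Gamma(\hat x)\ge\frac{\eta\Delta}4-\frac{\eta\Delta}8=\frac{\eta\Delta}8.$$

Since $\Lambda\ge1$, some instance has expected gap at least $\eta\Delta/16\ge\eta/(16\Lambda)$. ∎

## References

[1] Y. Wang, X. Zeng, W. Zhao, and Y. Hong, "Distributed interval optimization with stochastic zeroth-order oracle," arXiv:1904.13070, 2019.

[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, 2009.

[3] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[4] P. Kerger, "Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values," arXiv:2607.13335, 2026.

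[5] H. Zhang, C. Zhang, Z. Qi, and Z. Lin, "Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization," arXiv:2607.16558, 2026.

[6] A. Agarwal, D. P. Foster, D. Hsu, S. M. Kakade, and A. Rakhlin, "Stochastic convex optimization with bandit feedback," *SIAM J. Optim.*, vol. 23, 2013.

[7] A. Belloni, T. Liang, H. Narayanan, and A. Rakhlin, "Escaping the local minima via simulated annealing: Optimization of approximately convex functions," *COLT*, 2015.

[8] A. Carpentier, "A simple and improved algorithm for noisy, convex, zeroth-order optimisation," arXiv:2406.18672, 2024.

[9] A. Carpentier, C. Rouyer, A. Tsybakov, and A. Akhavan, "Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension," arXiv:2607.12938, 2026.

[10] H. Ishibuchi and H. Tanaka, "Multiobjective programming in optimization of the interval objective function," *Eur. J. Oper. Res.*, vol. 48, 1990.

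[11] P. Hall, "On estimating the endpoint of a distribution," *Ann. Statist.*, vol. 10, 1982.

[12] M. Reiß and L. Selk, "Efficient estimation of functionals in nonparametric boundary models," *Bernoulli*, vol. 23, 2017.

[13] P. Mohajerin Esfahani, T. Sutter, and J. Lygeros, "Performance bounds for the scenario approach and an extension to a class of non-convex programs," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[14] Y. David and N. Shimkin, "PAC lower bounds and efficient algorithms for the max K-armed bandit problem," *ICML*, 2016.

[15] Y. Wu and P. Yang, "Chebyshev polynomials, moment matching, and optimal estimation of the unseen," *Ann. Statist.*, vol. 47, 2019.

[16] A. Orlitsky, A. T. Suresh, and Y. Wu, "Optimal prediction of the number of unseen species," *Proc. Natl. Acad. Sci. USA*, vol. 113, 2016.

[17] K. Tian, W. Kong, and G. Valiant, "Learning populations of parameters," *NeurIPS*, 2017.

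[18] R. K. Vinayak, W. Kong, G. Valiant, and S. M. Kakade, "Maximum likelihood estimation for learning populations of parameters," *ICML*, 2019.

[19] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Oper. Res.*, vol. 63, 2015.

[20] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[21] H. P. Benson, "Existence of efficient solutions for vector maximization problems," *J. Optim. Theory Appl.*, vol. 26, 1978.
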